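# Logarithmically Many Feasible Trials Suffice for Ordinal Resource Allocation over Any Polymatroid

Claude

*Autonomous unpublished manuscript*

***Abstract*— An online resource allocation scheme learns its costs by operating feasible allocations. We ask how many it must operate. The costs are separable, convex, and unknown, the feasible set is known, and each trial reveals the two adjacent marginal costs of every user. When the feasible allocations are the integer bases of a polymatroid, we show that $O(\log(D+2))$ trials find an exact optimum, where $D$ is the number of resources that must be moved from the initial allocation. The constant is absolute, and observations are used only in comparisons, possibly across trials. This order is optimal in the worst case, and on no other feasible set with a fixed total can comparisons always identify an optimum. The trials are selected by a theorem on Condorcet winning sets. For general polymatroids we bound their number, but not the computation needed to select them. For a single budget with individual bounds, we give an efficient version that compares only marginal costs from the same trial. We also treat noisy observations when the optimum is unique, and show that network flow constraints can force polynomially many trials.**

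***Index Terms*—Condorcet winning sets, online optimization, ordinal optimization, polymatroids, resource allocation.**

## I. Introduction

Buffer slots in a switch, channels in a cellular system, and time slots in a radio frame often have to be reassigned while the system is running. If no formula for performance is available, an assignment is evaluated by putting it into service, so every assignment evaluated must be feasible. We consider $K$ identical resources, $N$ users, and a known nonempty set $\mathcal S$ of nonnegative integer vectors $x=[x_1,\dots,x_N]$ with $\sum_i x_i=K$. The problem is

$$(\boldsymbol{RA})\qquad \min_{x\in\mathcal S}\ L(x)=\sum_{i=1}^N L_i(x_i),$$

where the $L_i$ are convex and unknown. We call it the *basic problem* when $\mathcal S$ imposes only the total $K$ and, possibly, bounds on individual users.

Cassandras, Dai, and Panayiotou [2] gave a scheme for the basic problem that is *online*, in that every allocation it operates is feasible, and *ordinal*, in that it only compares marginal costs. It transfers one resource at a time and stops within $K+2(N-1)$ steps. They also proved that a noisy version converges in probability, and studied its rate in [4]. Their work suggests the following question. *How many feasible allocations must an ordinal scheme operate, and how does the answer depend on the constraints that define feasibility?*

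Let $D$ be the least number of resources that must be moved to make the initial allocation optimal. A scheme that moves one resource per step needs $D$ steps. Steepest descent attains this count under polymatroid constraints [17], and it underlies the warm-start bounds of [16]. Offline selection and scaling algorithms [8], [12] are logarithmic in $K$, and the sandwich method of [18] is designed to save function evaluations. These methods, however, evaluate users one at a time, at levels that need not form a feasible allocation. The surrogate method of [10] is online but takes gradient steps. Closest to our question is the work of Fontaine, Mannor, and Perchet [7], who minimize regret for a divisible budget using noisy gradients at feasible points. They nest binary searches along a tree, and their bounds contain a logarithm raised to a power of order $\log N$. We know of no earlier logarithmic bound on the number of feasible allocations that is uniform in $N$.

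The obstacle is that the users cannot all be bisected at once. In the basic problem each share may initially be anywhere between $0$ and $K$, but one allocation has only $K$ resources to spend. Under further constraints, it is not even clear which users can be tested at high levels together.

In this paper, we show that $O(\log(D+2))$ feasible allocations suffice whenever $\mathcal S$ is the set of integer bases of a polymatroid. The constant does not depend on $N$, $K$, the constraints, or the costs. The proof treats the choice of experiments as an election, in which allocations are candidates and each user casts votes in proportion to the uncertainty in its share. A theorem of social choice [3] supplies a committee of constant size that no single candidate can outvote. We show that experiments built from this committee halve the total uncertainty.

Our general algorithm differs from that of [2] in three respects: it compares observations from different allocations, it is not a descent method, and it may need much computation. For the basic problem we remove the first and third differences.

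Section II defines the model and shows that polymatroid structure is necessary for ordinal optimization. Section III contains the algorithm and a matching worst-case lower bound. Section IV adds noise. Section V treats the basic problem and network flows, and Section VI lists open questions. The lemmas are proved in the appendices.

## II. Characterization of Ordinal Problems

A pair $(i,t)$ with $1\le t\le K$ is called a *unit*, and $x$ *holds* this unit if $t\le x_i$. We make two assumptions on the cost.

A1) $L(x)=\sum_iL_i(x_i)$.

A2) The marginal cost $g_i(t)=L_i(t)-L_i(t-1)$ is nondecreasing in $t$.

In [2] the marginal costs increase strictly. Our upper bounds do not need this, and our lower bounds remain true with it.

A *trial* at $x\in\mathcal S$ reveals $g_i(x_i)$ and $g_i(x_i+1)$ for all $i$, whenever these are defined. Section V of [2] discusses how perturbation analysis can supply these quantities from one sample path. An algorithm is *ordinal* if it uses the revealed numbers only by comparing them with one another.

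The relevant condition on $\mathcal S$ is the following, where $e_i$ is the $i$th unit vector.

A3) If $x,y\in\mathcal S$ and $x_i>y_i$, there is a $j$ with $x_j<y_j$ such that $x-e_i+e_j\in\mathcal S$ and $y+e_i-e_j\in\mathcal S$.

The sets satisfying A3) are exactly the sets of integer bases of integral polymatroids. They are also called M-convex sets [14, Ch. 4]. Examples are the basic problem, budgets on nested groups of users, and rules specifying which resources may serve which users. An exchange between $x$ and $y$ stays inside every box $[l,u]$ containing both. Hence $\mathcal S\cap[l,u]$ inherits A3).

The next result is a form of the classical characterization of matroids and polymatroids by the greedy algorithm [6], [9]. We include it because it shows that A3) is the widest possible setting for our question.

*Theorem 1:* Suppose that a deterministic ordinal algorithm, using any number of trials, solves $(\boldsymbol{RA})$ for every cost satisfying A1) and A2). Then $\mathcal S$ satisfies A3).

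*Proof:* Fix a strict order on the units in which $(i,t)$ precedes $(i,t+1)$. All costs whose marginal costs follow this order lead to the same output $z$. Marginal costs equal to $0$ on an initial segment of the order and $1$ elsewhere are limits of such costs, so $z$ is optimal for them too. Thus $z$ holds at least as many units of each initial segment as any member of $\mathcal S$ does.

Let $x_i>y_i$ and put $x'=x-e_i$. Choose the order so that the units held by $x'$, and the units held by the coordinatewise maximum $x'\vee y$, are both initial segments. Comparison with $x$ gives $z\ge x'$, and comparison with $y$ gives $z\le x'\vee y$. Therefore $z=x'+e_j$ with $x'_j<y_j$. Since $x'_i\ge y_i$, we have $j\ne i$ and $x_j<y_j$.

This proves A3) without the requirement $y+e_i-e_j\in\mathcal S$. That weaker condition is equivalent to A3) [14, Th. 4.3]. ■

We assume A1)–A3) from now on, except that A3) is dropped in Section V-B. Let $s\in\mathcal S$ be the initial allocation. To break ties, order the units lexicographically by

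$$\big(g_i(t),\ \mathbf 1[t>s_i],\ i,\ t\big),$$

and let $\gamma_i(t)\in\{1,\dots,NK\}$ be the rank of $(i,t)$. The ranks are distinct and increase with $t$. An ordinal algorithm can compare the ranks of any two observed units.

Let $h=(h_i)$ be a family of nondecreasing functions on $\{1,\dots,K\}$. We call $x\in\mathcal B$ *$h$-stable in* $\mathcal B\subseteq\mathcal S$ if

$$h_i(x_i)\le h_j(x_j+1)\quad\text{whenever } i\ne j \text{ and } x-e_i+e_j\in\mathcal B. \tag{1}$$

Every minimizer of $\sum_i\sum_{t\le x_i}h_i(t)$ over $\mathcal B$ is $h$-stable, so stable allocations exist. Stability depends only on the order of the values of $h$. One trial at $x$ decides whether $x$ is $\gamma$-stable.

*Lemma 2.1:* Let $\mathcal B\subseteq\mathcal S$ be nonempty and satisfy A3).

1. Let $h\le h'$ be nondecreasing families, at least one of which is $\gamma$. Let $x$ be $h$-stable and $y$ be $h'$-stable in $\mathcal B$. If $h_i(t)=h'_i(t)$ and $x_i\ge t$, then $y_i\ge t$.
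2. There is exactly one $\gamma$-stable allocation in $\mathcal B$, denoted $x^{\mathcal B}$. It minimizes $L$ over $\mathcal B$, and no other minimizer is closer to $s$ in the $\ell_1$ norm.

*Proof:* See Appendix I.

Part 1 is a monotonicity property of the kind used in proximity and sensitivity analysis for polymatroids [11], [12]. By part 2, passing to a subset that satisfies A3) and contains $x^{\mathcal B}$ does not change $x^{\mathcal B}$. We write

$$x^*=x^{\mathcal S},\qquad D=\tfrac12\|x^*-s\|_1\le K .$$

## III. Online Deterministic Search Algorithm

The algorithm keeps a box around the allocation it is seeking and shrinks the box in rounds. A round has three ingredients.

The first is a pair of extreme guesses, in the spirit of the upper and lower cost functions of [18]. Given some trials, call a level $t$ *known* for user $i$ if they reveal $g_i(t)$. Define

- $\gamma_i^+(t)$ to be the value of $\gamma_i$ at the least known level $\ge t$, or $NK+1$ if there is none;
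- $\gamma_i^-(t)$ to be the value of $\gamma_i$ at the greatest known level $\le t$, or $0$ if there is none.

These families are nondecreasing and satisfy $\gamma^-\le\gamma\le\gamma^+$, with equality at known levels. Let $a$ be $\gamma^+$-stable and $b$ be $\gamma^-$-stable in $\mathcal B$. Both can be found from comparisons of observed values. By Lemma 2.1, for every level $t$ known for user $i$,

$$x_i^{\mathcal B}\ge t\ \Rightarrow\ a_i\ge t,\qquad\qquad b_i\ge t\ \Rightarrow\ x_i^{\mathcal B}\ge t. \tag{2}$$

If user $i$ had share $v$ in some trial, we may take $t=v+1$ and $t=v$ in (2) to get

$$a_i\le v\ \Rightarrow\ x_i^{\mathcal B}\le v,\qquad\qquad b_i\ge v\ \Rightarrow\ x_i^{\mathcal B}\ge v. \tag{3}$$

The boundary cases $v=K$ and $v=0$ are trivial.

The second ingredient is a standard rounding property.

*Lemma 3.1:* If $\mathcal B$ satisfies A3) and $x,y\in\mathcal B$, then $\mathcal B$ contains a *midpoint* of $x$ and $y$, that is, a vector whose $i$th entry is $(x_i+y_i)/2$ rounded up or down, for every $i$.

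*Proof:* See Appendix I.

The third ingredient comes from voting theory. Condorcet winning sets were introduced in [5], and the existence of such sets of constant size follows from [13]. We use the following version.

*Committee Theorem* [3, Th. 1]: Suppose that finitely many voters each rank a finite set of candidates, and that $\alpha\in(0,1]$ satisfies $\alpha/(1-\ln\alpha)\ge 2/(k+1)$. Then there is a set $U$ of at most $k$ candidates such that, for every candidate $y$, less than a fraction $\alpha$ of the voters prefer $y$ to every member of $U$.

We take $\alpha=1/8$ and $k=49$. These are admissible because $0.125/(1+\ln 8)>0.04$.

Now let $[l,u]$ be an integer box such that $\mathcal B=\mathcal S\cap[l,u]$ is nonempty. Its *width* is $W=\sum_i(u_i-l_i)$. When $W\ge1$, a *round* consists of the following steps.

**R1.** Pick $c\in\mathcal B$ and hold an election whose candidates are the members of $\mathcal B$. For each $i$, there are $u_i-c_i$ voters who prefer a larger $i$th entry and $c_i-l_i$ voters who prefer a smaller one. Ties are broken arbitrarily. Let $U$ be the committee given by the Committee Theorem.

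**R2.** For each $z\in U$, insert midpoints three times to get a chain $c=z^0,z^1,\dots,z^8=z$ in $\mathcal B$. Try all these allocations. This takes at most $1+8\cdot49=393$ trials.

**R3.** Let $V_i$ be the set of shares of user $i$ in these trials. For $y\in\mathcal B$, define

$$y_i^\uparrow=\min\{v\in V_i\cup\{u_i\}: v\ge y_i\},\qquad y_i^\downarrow=\max\{v\in V_i\cup\{l_i\}: v\le y_i\}.$$

Compute $a$ and $b$ for $\mathcal B$, and replace $[l,u]$ by $[b^\downarrow,a^\uparrow]$.

*Interpretation of R1–R3:* The trials cannot cover the whole range of every user, and they do not have to. By (3), only the shares in $a$ and $b$ need to be close to tested shares. These two vectors are unknown until the trials are over, but they are certain to be feasible. The committee makes it impossible for any feasible vector to escape the tested ranges on more than one eighth of the total width.

### A. Properties of the Search Process

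*Lemma 3.2:* For every $y\in\mathcal B$,

$$\sum_i(y_i^\uparrow-y_i)\le W/4,\qquad \sum_i(y_i-y_i^\downarrow)\le W/4 .$$

*Proof:* See Appendix I.

*Lemma 3.3:* The box produced by a round contains $x^{\mathcal B}$ and has width at most $W/2$. Consequently, at most $\log_2W+1$ rounds determine $x^{\mathcal B}$.

*Proof:* See Appendix I.

Starting from $[0,K]^N$, this already gives $O(\log(NK))$ trials. To obtain a bound in terms of $D$ alone, we guess $D$ by repeated squaring, as in unbounded search [1], and use the first trial to freeze all but a few users.

**ALGORITHM (T1):**

**1.0** Try $s$. If it is $\gamma$-stable in $\mathcal S$, return it. Otherwise set $r=2$.

**2.0** Using only the first trial, compute $a$ and $b$ for $\mathcal B_r=\{x\in\mathcal S:\|x-s\|_\infty\le r\}$. Set $P=\{i:a_i>s_i\}$ and $Q=\{i:b_i<s_i\}$. If $|P|+|Q|>2r^2$, go to **4.0**.

**3.1** Set $u_i=s_i+r\mathbf 1[i\in P]$ and $l_i=s_i-r\mathbf 1[i\in Q]$. Apply rounds until the box is a single point $x$.

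**3.2** Try $x$. If it is $\gamma$-stable in $\mathcal S$, return it.

**4.0** Replace $r$ by $r^2$ and go to **2.0**.

*Theorem 2:* Under A1)–A3), Algorithm (T1) is ordinal, tries only feasible allocations, and returns the optimum $x^*$ after at most

$$1+8000\log_2(D+1)$$

trials.

*Proof:* The first two assertions hold by construction. The box in Step 3.1 contains $s$, so Lemma 3.3 applies to it. By Lemma 2.1, any returned allocation is $x^*$. If $D=0$, the algorithm stops in Step 1.0, so let $D\ge1$.

We claim that a stage with $r\ge D$ returns $x^*$. In such a stage $x^*\in\mathcal B_r$, so $x^{\mathcal B_r}=x^*$. By (3), we have $x_i^*\le s_i$ outside $P$ and $x_i^*\ge s_i$ outside $Q$. Hence $x^*$ lies in the box of Step 3.1.

It remains to check that the stage is not skipped. By (2) with $t=s_i$, the inequality $a_i<s_i$ implies $x_i^*<s_i$, and the latter holds for at most $D$ users. Since $a$ and $s$ have the same total,

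$$|P|\le\sum_i(a_i-s_i)^+=\sum_i(s_i-a_i)^+\le rD\le r^2 .$$

Similarly, (2) with $t=s_i+1$ shows that $b_i>s_i$ implies $x_i^*>s_i$. Thus

$$|Q|\le\sum_i(s_i-b_i)^+=\sum_i(b_i-s_i)^+\le rD\le r^2 .$$

This proves the claim.

Any stage that reaches Step 3.1 starts with width at most $2r^3$. It therefore uses at most

$$393(3\log_2r+2)+1\le2000\log_2r$$

trials. The first value of $r$ that is at least $D$ does not exceed $(D+1)^2$. Since $\log_2r$ doubles from stage to stage, its sum over all stages is at most $4\log_2(D+1)$. Adding the first trial gives the bound. ■

*Corollary 3.1:* Let $\mathcal S$ be any nonempty set of allocations of $K$ resources. Either no deterministic ordinal algorithm solves $(\boldsymbol{RA})$ on $\mathcal S$ for all separable convex costs, or one does so with $O(\log(K+2))$ feasible trials.

*Proof:* Combine Theorems 1 and 2. ■

### B. A Matching Lower Bound

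Binary search is embedded in every feasible set satisfying A3), at every starting point.

*Theorem 3:* Let $\mathcal S$ satisfy A3), let $s\in\mathcal S$, and let $d$ be an integer with $1\le d\le\max_{y\in\mathcal S}\|y-s\|_\infty$. Consider any algorithm, possibly randomized and not necessarily ordinal, that makes at most $T$ trials. There is a separable strictly convex cost with $D\le d$ on which it returns an optimum with probability at most $(2^{T+1}-1)/(d+1)$.

*Proof:* Suppose that $y_i\ge s_i+d$ for some $y\in\mathcal S$ and some $i$. The case $y_i\le s_i-d$ is symmetric. For $\theta\in\{0,\dots,d\}$, take

$$L_i(t)=2|t-s_i-\theta|,\qquad L_j(t)=|t-s_j|\quad(j\ne i).$$

Starting from $s$ and applying A3) $\theta$ times toward $y$ at coordinate $i$, we reach an allocation of cost $\theta$. Every $x\in\mathcal S$ has cost at least

$$2|x_i-s_i-\theta|+|x_i-s_i|\ge\theta+|x_i-s_i-\theta|.$$

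Hence every optimum has $x_i=s_i+\theta$ and $\frac12\|x-s\|_1=\theta$. Adding $\epsilon t^2$ to each user's cost, with a small fixed $\epsilon>0$, preserves these two conclusions and gives strict convexity.

A trial reveals only whether $s_i+\theta$ is below, equal to, or above the tried share of user $i$. The middle outcome is consistent with one value of $\theta$. By induction on $T$, a deterministic algorithm is therefore correct for at most $2^{T+1}-1$ values of $\theta$. Averaging over $\theta$ and over the random choices of the algorithm completes the proof. ■

Thus, for $d$ in the stated range, the worst-case number of trials over instances with $D\le d$ is $\Theta(\log(d+1))$. For the basic problem without individual bounds and with $N\ge2$, the worst case over all instances is $\Theta(\log(K+1))$, whatever the value of $N$.

## IV. Online Stochastic Search Algorithm

Now let the $k$th trial be an observation period of length $f(k)$, during which an allocation $s_k$ is operated and the marginal costs are estimated. Suppose that $|\mathcal S|\ge2$ and that the optimum $x^*$ is unique. Let $\eta>0$ be the least increase in cost caused by a feasible transfer of one resource from $x^*$. A period is *accurate* if each of its estimates has error less than $\eta/2$.

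We modify (T1) in two ways.

First, we run it repeatedly. Each run starts from the output of the preceding run and forgets all earlier observations.

Second, we make the estimates within a run consistent with convexity. The first estimate of a unit $(i,t)$ is stored after being clipped, so that it is no smaller than the stored values of user $i$ at lower levels and no larger than those at higher levels. Later estimates of that unit in the same run are ignored. The algorithm treats the stored values as exact. Clipping requires only comparisons, and no step size is involved.

*Lemma 4.1:* At every point in a run, the stored values extend to nondecreasing marginal costs $\hat g$. If all periods of the run so far are accurate, $\hat g$ can be chosen with $|\hat g_i(t)-g_i(t)|<\eta/2$ for all units.

*Proof:* See Appendix II.

*Theorem 4:* Assume A1)–A3) and a unique optimum, and let $T=\lfloor1+8000\log_2(K+1)\rfloor$. If $k\ge2T$ and periods $k-2T+1,\dots,k$ are accurate, then $s_k=x^*$, whatever occurred earlier.

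In particular, suppose that, conditionally on the past, each estimate from a period of length $f$ has error at least $\eta/2$ with probability at most $\varepsilon(f)$. Then

$$\operatorname{Prob}[s_k\ne x^*]\le 2N\sum_{h=k-2T+1}^{k}\varepsilon(f(h)). \tag{4}$$

*Proof:* By Lemma 4.1, every initial part of a run is an initial part of a noiseless run on some convex cost. Theorem 2 then shows that each run is well defined and lasts at most $T$ periods, regardless of the noise. Hence some complete run lies inside the accurate window.

For that run, take $\hat g$ within $\eta/2$ of $g$. Every feasible transfer from $i$ to $j$ at $x^*$ satisfies $g_j(x_j^*+1)-g_i(x_i^*)\ge\eta$, so $\hat g_i(x_i^*)<\hat g_j(x_j^*+1)$. Thus $x^*$ is the stable allocation for the ranks defined by $\hat g$. The run therefore ends with a trial at $x^*$ and returns it.

For the same reason, each later run in the window starts at $x^*$ and stops in Step 1.0. This proves $s_k=x^*$. Inequality (4) is a union bound over at most $2N$ estimates per period. ■

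If $\varepsilon(f)\to0$ as $f\to\infty$, and $f(k)\to\infty$, then (4) gives convergence in probability. The observation length can also be held constant. If $\varepsilon(f)\le2e^{-f\eta^2/(8\sigma^2)}$, any fixed

$$f\ge 8\sigma^2\eta^{-2}\ln(8NT/\delta)$$

gives $\operatorname{Prob}[s_k\ne x^*]\le\delta$ for every $k\ge2T$. The earlier history is arbitrary, so the same guarantee holds $O(\log(K+1))$ periods after an unannounced change of costs, provided the new costs satisfy these hypotheses. This quantifies the tradeoff between accuracy and tracking raised in [2, Sec. V].

## V. Applications and Limits

### A. The Basic Problem

For the basic problem the election can be replaced by an explicit construction, and comparisons between trials can be avoided.

*Lemma 5.1:* Let $\mathcal B=\{x\in[l,u]:\sum_ix_i=K\}$ be nonempty, where $[l,u]$ has width $W\ge1$. With at most $28$ trials in $\mathcal B$, one can find a sub-box that contains $x^{\mathcal B}$ and has width at most $47W/48$. This takes $O(N\log(N+1))$ arithmetic operations and comparisons, and every comparison of marginal costs is between two values from the same trial.

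*Proof:* See Appendix II.

*Theorem 5:* Under A1) and A2), with exact observations, the basic problem can be solved with $O(\log(D+2))$ feasible trials and $O(N\log(N+1)\log(D+2))$ arithmetic operations and comparisons. Only marginal costs observed in the same trial are compared.

*Proof:* Use the rounds of Lemma 5.1 in Step 3.1 of (T1). Each stage then takes $O(\log r)$ rounds, and the proof of Theorem 2 is otherwise unchanged.

Steps 1.0, 2.0, and 3.2 each use a single trial. In Step 2.0, each function $\gamma_i^\pm$ has at most three constant pieces, so $a$ and $b$ are found by sorting the pieces and filling the budget greedily. The stability test compares the largest $\gamma_i(x_i)$ among users above their lower bounds with the smallest $\gamma_j(x_j+1)$ among users below their upper bounds. ■

### B. Routing in Networks

Outside A3), Theorem 1 rules out ordinal algorithms. One might hope that numerical values would restore a logarithmic bound whenever the problem is easy offline. This fails for single-commodity flows, where the users are the arcs and $x_i$ is the load on arc $i$. The proof hides a random path, following the pattern of lower bounds for parallel optimization such as [15].

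*Theorem 6:* For every $m\ge2$ there is an acyclic network with $O(m^4)$ arcs whose feasible integer flows have total load $K=m(m+1)$, with the following property. Any algorithm, possibly randomized and not necessarily ordinal, that finds an optimal flow with probability greater than $1/4$ for every separable strictly convex cost needs $\Omega(\sqrt K/\log K)$ feasible trials in the worst case, as $m\to\infty$.

*Proof:* Let $h=\lceil\log_2(2m^2(m+1))\rceil$. The nodes are the pairs $(j,v)$ with $0\le j\le m$ and $v\in\{0,1\}^h$. Two arcs lead from $(j-1,v)$ to layer $j$. Their heads are obtained by deleting the first bit of $v$ and appending $0$ or $1$. A feasible allocation routes $m+1$ units of flow from $(0,0^h)$ to layer $m$.

Choose a path from the source to layer $m$ using $m$ independent fair bits. Its arcs have cost zero, and every other arc has cost $(t-1)^+$ at load $t$. The optimal cost is zero. A flow of cost zero loses at most one unit at each node of the path, so it uses the last arc of the path. A trial distinguishes a path arc from an ordinary arc only if it puts positive load on it. Adding a small fixed multiple of $t^2$ on every arc gives strict convexity, and it changes neither the need to use the last arc nor the information in a trial.

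Fix the random choices of an algorithm that makes $T$ trials, where $(T+1)h<m$, and count its output as trial $T+1$. Consider a modified experiment in which trial $r$ is answered as if only the first $rh$ arcs of the path had cost zero. The flow chosen in trial $r$ then depends only on the first $(r-1)h$ bits.

For $j>rh$, the $j$th arc of the path is determined by bits $j-h,\dots,j$. It is therefore independent of that flow and uniform among the $2^{h+1}$ arcs entering layer $j$. The flow uses at most $m+1$ of those arcs. The probability that some trial $r\le T+1$ uses a path arc beyond position $rh$ is thus at most

$$(T+1)\,m\,(m+1)\,2^{-h-1}\le1/4 .$$

If no trial does so, the modified answers equal the true answers and the output misses the last arc. The success probability is therefore at most $1/4$ for some path. Success with greater probability on every path requires $T\ge m/h-1$. ■

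One observation with unit load on every arc would reveal the hidden path. That load vector is infeasible, so the difficulty in this example comes entirely from the online requirement.

## VI. Conclusions and Future Work

For separable convex costs, every feasible set on which ordinal optimization is possible admits an online search with logarithmically many trials. The number of users does not enter the bound, and its logarithmic order cannot be improved in the worst case. Network flows show that the conclusion does not extend to all problems that are easy offline.

Our constants are large and have not been optimized, and we report no numerical experiments. Three questions remain open. Can the trials for a general polymatroid be chosen in polynomial time without losing the logarithmic bound? Do comparisons within single trials suffice for that bound, as they do for the basic problem? Finally, Section IV spends $O(\sigma^2\eta^{-2}\log(NT/\delta))$ observation time on each of $O(\log K)$ trials. Can this product of logarithms be replaced by a sum?

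## Appendix I. Proofs of the Lemmas of Sections II and III

*Proof of Lemma 2.1:* For part 1, suppose that $y_i<t\le x_i$. By A3), there is a $j\ne i$ with $x_j<y_j$ such that $x-e_i+e_j$ and $y+e_i-e_j$ lie in $\mathcal B$. Stability and monotonicity give

$$h_i(t)\le h_i(x_i)\le h_j(x_j+1)\le h_j(y_j)\le h'_j(y_j)\le h'_i(y_i+1)\le h'_i(t)=h_i(t).$$

All terms are therefore equal. In particular, $h_i(x_i)=h_j(x_j+1)$ and $h'_j(y_j)=h'_i(y_i+1)$. One of these equalities contradicts the distinctness of the ranks $\gamma$.

For part 2, taking $h=h'=\gamma$ in part 1 proves uniqueness. Now choose $x\in\mathcal B$ to minimize, lexicographically,

$$\Big(L(x),\ \sum_i(x_i-s_i)^+,\ \sum_i\sum_{t\le x_i}\gamma_i(t)\Big).$$

A transfer violating (1) for $\gamma$ would decrease this triple, so $x$ is $\gamma$-stable. The second entry equals $\frac12\|x-s\|_1$, which proves the last assertion. ■

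*Proof of Lemma 3.1:* Among pairs $x',y'\in\mathcal B$ with $x'+y'=x+y$, choose one minimizing $\sum_i(x'_i-y'_i)^2$. Suppose that some difference has absolute value at least $2$. After interchanging $x'$ and $y'$ if necessary, we have $x'_i-y'_i\ge2$ for some $i$.

Apply A3), obtaining $j$ with $x'_j-y'_j\le-1$. The exchange preserves $x'+y'$, decreases the $i$th square by at least $4$, and does not increase the $j$th square. This is a contradiction. Hence all differences have absolute value at most $1$, and $x'$ is a midpoint. ■

*Proof of Lemma 3.2:* Inserting a midpoint replaces a coordinate gap $d$ by gaps of at most $\lceil d/2\rceil$. Consecutive members of the chain from $c$ to $z$ therefore differ in coordinate $i$ by at most $\lceil|z_i-c_i|/8\rceil$.

Fix $y\in\mathcal B$ and a user $i$. If $y_i=c_i$, then $y_i^\uparrow=y_i^\downarrow=y_i$. Suppose that $y_i>c_i$.

*Case 1: Some $z\in U$ has $z_i\ge y_i$.* The chain to $z$ either takes the value $y_i$ in coordinate $i$ or jumps over it. In both events, each of $y_i^\uparrow-y_i$ and $y_i-y_i^\downarrow$ is at most

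$$\lceil(u_i-c_i)/8\rceil-1\le(u_i-l_i)/8 .$$

*Case 2: No such $z$ exists.* Since $c_i\in V_i$, both distances are at most $u_i-c_i$. This is the number of voters who want a larger $i$th entry, and all of them prefer $y$ to every member of $U$.

The situation $y_i<c_i$ is symmetric. In either sum of the lemma, the users in Case 1 contribute at most $W/8$. The users in Case 2 contribute at most the number of voters who prefer $y$ to every member of $U$. There are $W$ voters in all, so this number is less than $W/8$. ■

*Proof of Lemma 3.3:* The number $a_i^\uparrow$ is either $u_i$ or a tried share that is at least $a_i$. In both cases $x_i^{\mathcal B}\le a_i^\uparrow$, by (3) in the second case. Likewise $x_i^{\mathcal B}\ge b_i^\downarrow$.

Both $a$ and $b$ have total $K$, so the new width is

$$\sum_i(a_i^\uparrow-b_i^\downarrow)=\sum_i(a_i^\uparrow-a_i)+\sum_i(b_i-b_i^\downarrow)\le W/2,$$

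by Lemma 3.2. The new box lies in the old one and contains $x^{\mathcal B}$, so its stable allocation is again $x^{\mathcal B}$. Widths are integers, and hence the width is zero after at most $\lfloor\log_2W\rfloor+1$ rounds. ■

## Appendix II. Proofs of the Lemmas of Sections IV and V

*Proof of Lemma 4.1:* Clipping keeps the stored values of each user nondecreasing. Suppose that all stored values, and a new estimate of $g_i(t)$, have error less than $\eta/2$.

If clipping raises the estimate to the value stored at a level $t'<t$, the result exceeds $g_i(t)-\eta/2$ and is less than $g_i(t')+\eta/2\le g_i(t)+\eta/2$. Lowering is symmetric. The error bound is therefore preserved.

To define $\hat g$ on the remaining units, pass their true marginal costs through the same clipping rule, one at a time. Monotonicity is always preserved, and so is the error bound when the periods are accurate. ■

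*Proof of Lemma 5.1:* Shrink each interval $[l_i,u_i]$ to the range of $x_i$ over $\mathcal B$. Then every integer in the interval occurs in some member of $\mathcal B$. It suffices to prove the lemma for this box, whose width we again call $W$.

Discard users with $l_i=u_i$, and shift coordinates so that $0\le x_i\le w_i$ and $\sum_ix_i=A$. The allocation $x^\circ=x^{\mathcal B}$ holds exactly the $A$ cheapest of the $W$ units in the box, where "cheaper" refers to $\gamma$. If all $w_i\le1$, one trial reveals every unit in the box and determines $x^\circ$. Otherwise let $q$ be a user of largest width $w=w_q\ge2$.

*Case 1: $w\le W/8$.* Replacing each $x_i$ by $w_i-x_i$ and reversing the order of the units if necessary, assume that $1\le A\le W/2$. Put

$$p_i=\left\lfloor\frac{3Aw_i}{2W}\right\rfloor\le\frac{3w_i}{4}.$$

Divide the users into groups, closing a group as soon as its total width reaches $W/8$. There are at most eight groups, each of width at most $W/4$.

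On the union of two groups, the $p_i$ sum to at most $3A/4$. The other users have total width at least $W/2\ge A$. Hence some member of $\mathcal B$ has $x_i=p_i$ throughout that union. Try one such allocation for each pair of groups, which takes at most $28$ trials. Any two of the units $(i,p_i+1)$ appear together in one of these trials, so we can sort them.

Let $J$ be the shortest initial list of users in this order with $\sum_{j\in J}(p_j+1)\ge A$. It exists because $p_j+1>3Aw_j/(2W)$. If $x^\circ$ held $(i,p_i+1)$ for some $i\notin J$, it would also hold $(j,p_j+1)$ for every $j\in J$, and its total would exceed $A$. Thus $x_i^\circ\le p_i$ outside $J$.

Without its last member, $J$ has width less than $2W/3$. The users outside $J$ therefore have width greater than $W-2W/3-W/8=5W/24$. Each of them loses at least a quarter of its width, so the total falls by more than $5W/96>W/48$.

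*Case 2: $w>W/8$.* Put $v=\lfloor w/2\rfloor$, so that $w/3\le v\le w/2$, and call $(q,v+1)$ the *pivot*. For $j\ne q$, let $c_j$ be the number of units of user $j$ in the box that are cheaper than the pivot. Maintain integer bounds $\alpha_j\le c_j\le\beta_j$, initially $0$ and $w_j$, and set

$$E=A-v-\sum_{j\ne q}\alpha_j,\qquad F=\sum_{j\ne q}\beta_j-(A-v).$$

Initially $E,F\ge0$ and $E+F\le W$.

While $\min(E,F)\ge w/6$, form the real numbers

$$\rho_j=\alpha_j+\frac{E}{E+F}(\beta_j-\alpha_j),$$

which sum to $A-v$. Round each up or down to an integer $y_j$ while preserving the sum, and try the feasible allocation with $x_q=v$ and $x_j=y_j$. Comparisons with the pivot in this trial show whether $c_j>y_j$, $c_j=y_j$, or $c_j<y_j$. Update the bounds accordingly.

In each of the three events, the new bounds satisfy $\alpha_j\ge\rho_j$ or $\beta_j\le\rho_j$. Let $\mu$ be the fraction of the old total $\sum_j(\beta_j-\alpha_j)=E+F$ contributed by users of the first kind. The new values satisfy

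$$E'\le(1-\mu)E,\qquad F'\le\mu F .$$

If the loop continues, then $E'F'\le EF/4$. Initially $EF\le W^2/4$, whereas continuing requires $EF>W^2/48^2$. The loop therefore ends within five trials.

If $x^\circ$ holds the pivot, then $x_j^\circ\ge\alpha_j$ for all $j\ne q$, so $x_q^\circ\le v+E$. If it does not, then $x_j^\circ\le\beta_j$ for all $j\ne q$, so $x_q^\circ\ge v-F$. In either event,

$$v-F^+\le x_q^\circ\le v+E^+ .$$

When the loop ends, either $E^+<w/6$, which gives $x_q^\circ<2w/3$, or $F^+<w/6$, which gives $x_q^\circ>w/6$. The width falls by at least $w/6>W/48$.

Apart from one sort, each case consists of a bounded number of passes through the users. This gives the operation count. ■
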